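# Optimal Cloud Load with Near-Minimal Spare Storage in Bounded-Density Multi-cell Edge Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile Edge Computing (MEC) lets base stations (BSs) serve requests that would otherwise travel to a distant cloud, within the limits of their storage, computation and bandwidth. For the resulting service placement and request routing problem, Poularakis et al. gave a bi-criteria algorithm whose stated guarantee loses a factor above 3 in cloud load and above 4 in every capacity. We improve these factors for networks in the plane with at most $\kappa$ BSs per grid square of side twice the radio range. Measure each resource in units of its largest requirement. For every $\varepsilon\in(0,1]$, our deterministic algorithm runs in time $2^{O(\kappa/\varepsilon)}$ times a polynomial, and its cloud load is at most the optimum. It exceeds each computation and bandwidth capacity by at most 3 units, and stores at most $(1+\varepsilon)R+O(\kappa/\varepsilon)$ units at a BS of storage capacity $R$. For a common capacity $R\ge\kappa$, the spare storage can therefore be made $O(\sqrt{\kappa R})$. When $\kappa$ and $R/\kappa$ exceed absolute constants, this is optimal up to a factor $O(\log^{3/2}R)$ unless P = NP. The exponent $\kappa/\varepsilon$ is optimal under Gap-ETH. With unrestricted density, no polynomial-time algorithm attains constant factors unless NP ⊆ BPP.

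## I. Introduction

### A. Motivation

Interactive mobile applications benefit from running close to their users, and MEC makes this possible by equipping BSs with servers. A BS can execute a request only if it stores the data of the service and has computation, uplink and downlink capacity left. One stored copy is shared by all requests for a service, whereas the other three resources are consumed by each request. Since coverage regions overlap, the decisions of neighboring BSs are coupled.

Poularakis, Llorca, Tulino, Taylor and Tassiulas [1] formulated this as the *joint service placement and request routing* (JSPRR) problem; see also the journal version [2]. The objective is to minimize the *cloud load*, the number of requests that no BS serves. Their algorithm randomly rounds a linear relaxation, and its stated guarantees allow every capacity to be exceeded more than fourfold.

Other guarantees concern the number of requests that *are* served. Submodularity yields constant ratios for caching [3] and for special cases of placement with request scheduling [4], [5]. Pasteris et al. [6] obtain the ratio $(1-1/e)/4$ for services of unequal size under storage constraints, and the separable assignment framework [7] reduces such maximization problems to a problem on one server. These results give no multiplicative bound on the cloud load. An algorithm may serve 99% of the optimal number of requests and still send many to the cloud when the optimum sends none. The same objection applies to geometric shifting [8], [9] if it discards the users near grid lines.

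This leaves three questions:

- *Can the optimal cloud load be reached without multiplying the capacities?*
- *How much spare storage does this require, and how much running time?*
- *What role does the density of the deployment play?*

### B. Methodology and Contributions

We use the fact that BSs sharing a user are physically close. Let $\kappa$ be the largest number of BSs in a grid square of side twice the radio range. Coverage regions may have any shape. Our contributions are as follows.

1. We give a deterministic algorithm with running time $2^{O(\kappa/\varepsilon)}|I|^{O(1)}$, where $|I|$ is the input length, and the guarantees in Table I (Theorem 4). No error term depends on the number of BSs, users or services.

2. We show that its storage bound is nearly optimal. For a common storage capacity $R\ge\kappa$, the algorithm needs $O(\sqrt{\kappa R})$ spare units. For some $c>0$, the task is NP-hard with $c\sqrt{\kappa R}/\ln^{3/2}R$ spare units, whenever $\kappa\ge17$ and $R/\kappa$ is large enough (Theorem 3).

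3. We show that the exponent $\kappa/\varepsilon$ is optimal under Gap-ETH (Theorem 2). With unrestricted density, constant factors are impossible in polynomial time unless NP ⊆ BPP (Theorem 1). Under that complexity assumption, the guarantees stated in [1] also need a further restriction on the instances.

4. For any density, we obtain purely additive guarantees in polynomial time when the BS routing probabilities used in [1] sum to at most one for every user (Proposition 1).

**Table I.** Guarantees, with each resource measured in units of its largest requirement. Here $S$ is the number of services, $\xi^\dagger$ is the value of the relaxation in [1], and $\lambda^\dagger$ is the smallest fractional BS load for the resource in question.

| | Stated in [1, Theorems 1–5] | Theorem 4 |
|---|---|---|
| Cloud load | $(3+2\ln S/\xi^\dagger)\,\mathrm{OPT}$ | $\mathrm{OPT}$ |
| Storage, capacity $R_n$ | $4R_n+3\ln S$ | $(1+\varepsilon)R_n+O(\kappa/\varepsilon)$ |
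| Computation or bandwidth, capacity $C$ | $(4+3\ln S/\lambda^\dagger)\,C$ | $C+3$ |
| Running time | polynomial, randomized | $2^{O(\kappa/\varepsilon)}\cdot$ polynomial, deterministic |

Several of our tools are classical. We use shifting and low-diameter partitions [8]–[10], and relaxations that are exact on small regions, as in [11]. We also use the Shapley–Folkman argument for separable programs [12], [13] and iterated rounding of assignments [14], [15]. The new step is to partition each service separately and to alternate partitioning with Shapley–Folkman rounding at shrinking scales. Undecided parts of a service then cost storage in proportion to their perimeter rather than their area. The alternation is reminiscent of Karmarkar and Karp's bin packing algorithm [16].

Section II gives the model. Section III proves the lower bounds, and Section IV presents and analyzes the algorithm. Section V treats two practical cases, and Section VI concludes.

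## II. Model and Problem Definition

We use the model of [1]. There are sets $\mathcal N$, $\mathcal U$ and $\mathcal S$ of $N$ BSs, $U$ users and $S$ services. User $u$ requests service $s_u$ and can be served by a BS in $\mathcal N_u\subseteq\mathcal N$ or by the cloud $\ell$.

Service $s$ occupies storage $r_s$, and BS $n$ has storage capacity $R_n$. We index computation, uplink and downlink by $j=1,2,3$. A request for $s$ consumes $c^j_s$ units of resource $j$, of which BS $n$ has $C^j_n$. All data are nonnegative rationals. As in the analysis of [1], units are chosen so that $r_s,c^j_s\le1$.

A *solution* consists of binary placement variables $x_{ns}$ and routing variables $y_{nu}$, for $n\in\mathcal N_u\cup\{\ell\}$, such that

$$\sum_{n\in\mathcal N_u\cup\{\ell\}}y_{nu}=1\qquad\forall u,\tag{1}$$

$$y_{nu}\le x_{ns_u}\qquad\forall u,\ n\in\mathcal N_u.\tag{2}$$

We put $y_{nu}=0$ for other BSs $n$. A solution is *feasible* if in addition

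$$\sum_s r_sx_{ns}\le R_n\qquad\forall n,\tag{3}$$

$$\sum_u c^j_{s_u}y_{nu}\le C^j_n\qquad\forall n,j.\tag{4}$$

We write OPT for the least cloud load $\sum_u y_{\ell u}$ of a feasible solution.

Divide the plane into square *cells* of side twice the largest radio range. Let $g(n)\in\mathbb Z^2$ be the cell of BS $n$, given as part of the input. Our only geometric assumption is that

$$\|g(n)-g(n')\|_\infty\le1\qquad\text{whenever } n,n'\in\mathcal N_u\text{ for some }u.\tag{5}$$

The *density* $\kappa$ is the largest number of BSs in a cell. Every instance of [1] fits this description with $\kappa\le N$, since all BSs may be put in one cell.

**Definition 1.** An *$(\varepsilon,A)$-solution* is a solution with cloud load at most OPT such that, for all $n$ and $j$,

$$\sum_s r_sx_{ns}\le(1+\varepsilon)R_n+A,\qquad \sum_u c^j_{s_u}y_{nu}\le C^j_n+3 .$$

Some allowance in (4) is needed. With two BSs that cover all users and have ample storage, deciding whether $\mathrm{OPT}=0$ already contains the Partition problem.

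## III. Complexity Analysis

All instances in this section have unit requirements, $r_s=c^j_s=1$. Any computation or bandwidth capacity that we do not specify equals $U$ and is never binding. The coverage sets satisfy (5), but are not required to come from disks.

### A. Unrestricted density: No constant factors

**Theorem 1.** *Fix $\beta\ge1$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm returns on every instance, with probability at least $2/3$, a solution with cloud load at most $\beta\cdot\mathrm{OPT}$ that uses at most $\beta$ times every capacity.*

*Proof.* Minimum Hitting Set is NP-hard to approximate within any constant factor [17]. Take a nonempty family $\mathcal E$ of nonempty subsets of $\mathbb Z_q$, where $q\ge2$. Let $\tau$ be the minimum size of a hitting set. We may assume that $\tau$ is known, since we can try all $q$ values.

The BSs are the elements of $\mathbb Z_q$, each with storage $\tau q+1$, and a BS $*$ with storage $q^2+1$ and computation capacity $q$. All lie in one cell. The services are $s_0$ and the pairs $(a,i)\in\mathbb Z_q^2$. The users are:

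- for each $(a,i)$ and $e\in\mathcal E$, a group of $\lfloor2\beta q\rfloor+1$ users of service $(a,i)$, covered by $(e+a)\cup\{*\}$;
- for each BS, $q$ users of $s_0$ covered by that BS alone;
- $q$ users of $s_0$ covered by no BS.

Let $H$ be a minimum hitting set. Storing $s_0$ everywhere and $(a,i)$ on $H+a$ feasibly serves every covered user. Hence $\mathrm{OPT}=q$.

In a solution as in the theorem, the cloud and $*$ together serve at most $2\beta q$ users. So every group has a member served in $\mathbb Z_q$. The BSs of $\mathbb Z_q$ storing $(a,i)$, shifted by $-a$, therefore form a hitting set. The total storage used in $\mathbb Z_q$ is at most $\beta q(\tau q+1)\le2\beta\tau q^2$. One of these $q^2$ hitting sets thus has size at most $2\beta\tau$. ∎

These instances meet the side conditions used in [1]. We have $S>N$, and $R_n$, $\xi^\dagger$ and all fractional BS loads are at least $q\ge\ln S$. An optimal fractional solution can store every service fully at $*$. It then satisfies the assumption $y^\dagger_{\ell u}\ge\prod_n(1-x^\dagger_{ns_u})$ of [1, Lemma 1], since the product vanishes for every covered user.

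The factors stated in [1] are at most 7 on these instances. Hence, unless NP ⊆ BPP, they cannot hold in general for solutions that route every request. The difficulty is that the probabilities $y^\dagger_{nu}/x^\dagger_{ns_u}$ used there to route one user may sum to more than one. Section V-A treats the case where they do not.

### B. Dependence on density and accuracy: Running time

The next two reductions share a *skeleton*. It is built from a 3-CNF formula, an integer $t$, and for each variable $v$ a set $T_v$ of cells that is connected under side-adjacency.

Each cell $p\in T_v$ receives two BSs $v_p$ and $\bar v_p$, which represent the two literals and together form a *site*. Every BS has storage $t$. The services are $s_1,\dots,s_t$ and fillers $f_1,\dots,f_t$. The users are:

- for each site and each of the $2t$ services, one user covered by the two BSs of the site;
- for each ordered pair of side-adjacent cells $p,p'\in T_v$ and each $i$, one user of $s_i$ covered by $v_p$ and $\bar v_{p'}$.

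A truth assignment defines a *canonical placement*: BSs of true literals store all the $s_i$, and BSs of false literals store all the fillers. This placement serves every skeleton user.

For an arbitrary solution, let $z_v(p)\in\{0,1\}^t$ indicate which $s_i$ are stored at $v_p$. Let $J_v(p)$ be the set of $i$ for which $s_i$ is stored at both $v_p$ and $\bar v_p$.

**Lemma 1.** *In a solution with zero cloud load, the site of $v$ in cell $p$ stores at least $2t+|J_v(p)|$ copies. For side-adjacent $p,p'\in T_v$, the vectors $z_v(p)$ and $z_v(p')$ agree outside $J_v(p)\cup J_v(p')$.*

*Proof.* Each site stores each service at least once, which gives the first claim. Let $i\notin J_v(p)\cup J_v(p')$. If $v_p$ lacks $s_i$, then $\bar v_{p'}$ stores it, and so $v_{p'}$ lacks it. The converse is symmetric. ∎

We use Gap-ETH [18], [19] in its bounded-occurrence form, obtained by the reduction of [20]. It asserts that there are constants $b\in\mathbb N$ and $\eta,\delta_0\in(0,1)$ with the following property. For 3-CNF formulas on $\nu$ variables, each occurring in at most $b$ clauses, no $O(2^{\delta_0\nu})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\eta\nu$ clauses. Our argument follows the strategy of Marx [21] for geometric approximation schemes.

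**Theorem 2.** *Assume Gap-ETH. There is $\delta>0$ such that, for every constant $K$, no algorithm finds an $(\varepsilon,K\kappa/\varepsilon)$-solution in time $2^{\delta\kappa/\varepsilon}|I|^{O(1)}$. This holds even if $\kappa$ is bounded by a suitable absolute constant. It also holds if instead $\varepsilon$ is a suitable absolute constant.*

*Proof.* Choose $h\in\{1,\dots,\nu\}$ and take an $h\times h$ array of cells. Spread the variables evenly over the rows and the clauses evenly over the columns. Let $T_v$ consist of the row of $v$ and the columns of the clauses containing $v$.

Build the skeleton. For each clause and each $i$, add a user of $s_i$ covered by the BSs of the clause's literals in the first cell of its column. There are at most $(b+1)h\nu$ sites, and

$$\kappa\le2\big(\lceil\nu/h\rceil+3\lceil b\nu/h\rceil\big)\le16b\nu/h .$$

If the formula is satisfiable, a canonical placement gives $\mathrm{OPT}=0$.

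Suppose instead that every assignment violates at least $\eta\nu$ clauses, and consider a solution with zero cloud load. Fix $i$, and call $v$ *clean* if $i\notin J_v(p)$ for all $p\in T_v$. By Lemma 1, the $i$th coordinate of $z_v(p)$ is then constant on $T_v$, and we take it as the value of $v$. Every clause with only clean variables is satisfied. Hence at least $\eta\nu/b$ variables are not clean.

Summing over $i$ gives $\sum_{v,p}|J_v(p)|\ge t\eta\nu/b$. Averaging over the sites and using Lemma 1, some BS stores at least $t(1+\gamma/h)$ services, where $\gamma=\eta/(2b(b+1))$.

Set $\varepsilon=\gamma/(3h)$ and $t=\lceil K\kappa/\varepsilon^2\rceil+1$. The instance has size polynomial in $\nu$. An $(\varepsilon,K\kappa/\varepsilon)$-solution stores at most $(1+2\varepsilon)t<t(1+\gamma/h)$ services per BS, so its cloud load distinguishes the two cases. Since $\kappa/\varepsilon\le48b\nu/\gamma$, a small enough $\delta$ contradicts Gap-ETH. The choices $h=\nu$ and $h=1$ give the last two claims. ∎

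### C. Fixed density: Spare storage

We now make the skeleton withstand a fixed amount of spare storage at every BS, however large the network is. We do so with random balance constraints, in the spirit of the hardness proof for discrepancy in [22], and analyze them by dyadic chaining.

A *check* $\chi$ of length $q$ is a list of $q$ pairs $(i,i')$ of indices from $\{1,\dots,t\}$. For a vector $z$, let

$$X_\chi(z)=\sum_{(i,i')\in\chi}(z_i-z_{i'}).$$

For a set $J$ of indices, let $Y_\chi(J)$ be the number of the $2q$ entries of $\chi$ that lie in $J$.

**Lemma 2.** *There are constants $c_0,K_0>0$ such that the following holds for all integers $d\ge1$ and $t\ge K_0d$. Let*

$$q=\lceil t/d\rceil,\qquad A=\big\lfloor c_0\sqrt{dt}/\ln^{3/2}t\big\rfloor,$$

*and let $k$ be the power of two with $256t/d\le k^2<1024t/d$. Then $8Ak<t$, and one can attach $d$ checks of length $q$ to each cell of a $k\times k$ block with the following property. Suppose that vectors $z(p)\in\{0,1\}^t$ and sets $J(p)$, indexed by the cells of the block, satisfy:*

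1. *$|J(p)|\le2A$ for every $p$;*
2. *the vectors of side-adjacent cells differ in at most $4A$ coordinates;*
3. *$|X_\chi(z(p))|\le Y_\chi(J(p))$ for every check $\chi$ attached to $p$.*

*Then the vector of the lower-left cell has fewer than $t/4$ or more than $3t/4$ ones.*

*Proof.* We take $c_0$ small and then $K_0$ large. In particular, $A\ge1$, $q\ge3$ and $8Ak\le256c_0t<t$. Note that $t\le dq\le2t$.

Choose all entries of all checks independently and uniformly. Put $L=\ln(30k^2t)=O(\ln t)$. For a set $Q$ of cells, let $F_Q(z)$ be the sum of $|X_\chi(z)|$ over the checks attached to $Q$. We prove three estimates.

*(a) Balanced vectors.* Fix $z\in\{0,1\}^t$ with between $t/4$ and $3t/4$ ones. Then $X_\chi(z)$ is a sum of $q$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance satisfies $\sigma^2\ge3q/8\ge1$, and its fourth moment is at most $\sigma^2+3\sigma^4\le4\sigma^4$. The Paley–Zygmund inequality gives $\Pr[|X_\chi(z)|\ge\sqrt q/4]\ge1/16$.

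By the Chernoff bound, at least $dk^2/32$ checks reach this value, except with probability $e^{-dk^2/128}\le e^{-2t}$. So, except with probability $2^te^{-2t}<1/2$, all such $z$ satisfy

$$F_{\rm block}(z)\ge k^2\sqrt{dt}/128.\tag{6}$$

*(b) Small sets.* Fix a cell $p$ and a set $J$ with $|J|\le2A$. The sum of $Y_\chi(J)$ over the checks at $p$ is binomial with mean at most $8A$, so its exponential has mean at most $e^{16A}$. By Markov's inequality,

$$\sum_{\chi\text{ at }p}Y_\chi(J)\le16A+2AL\tag{7}$$

except with probability $e^{-2AL}$. There are $k^2$ cells and at most $(3t)^{2A}$ sets. Hence (7) holds for all of them, except with probability $1/10$.

*(c) Sparse vectors.* Fix a square $Q$ of side $m<k$ in the dyadic subdivision of the block. Fix also $\Delta\in\{-1,0,1\}^t$ with at most $h=8Am$ nonzero entries. Each term of $X_\chi(\Delta)$ is symmetric, has absolute value at most 2, and is nonzero with probability at most $2h/t$. For $0<\lambda\le1$ we have $\cosh2\lambda\le1+3\lambda^2$, so

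$$\mathbb E\,e^{\lambda|X_\chi(\Delta)|}\le2e^{6\lambda^2hq/t}\le e^{1+12\lambda^2h/d}.$$

The square $Q$ has $dm^2$ independent checks. Put $\alpha=dm^2+hL$ and $\beta=12hm^2$. Markov's inequality gives $F_Q(\Delta)\le\alpha/\lambda+\beta\lambda$, except with probability $e^{-hL}$. For $\lambda=\min\{1,\sqrt{\alpha/\beta}\}$ the bound is at most $2\alpha+2\sqrt{\alpha\beta}$, that is,

$$F_Q(\Delta)\le m^2\cdot O\big(d+AL/m+\sqrt{Adm}+A\sqrt L\big).\tag{8}$$

There are at most $2k^2$ dyadic squares, and at most $(3t)^h$ vectors for each. Hence (8) holds for all of them, except with probability $1/5$.

*Chaining.* Fix checks for which (6)–(8) all hold. Suppose that conditions 1–3 hold and that the lower-left vector $z_0$ has between $t/4$ and $3t/4$ ones.

For a dyadic square $Q$ of side $m<k$, let $\Delta_Q$ be the vector at the lower-left cell of its parent minus the vector at its own lower-left cell. These cells are at most $2m$ steps apart, so $\Delta_Q$ has at most $8Am$ nonzero entries. For every cell $p$,

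$$z_0=z(p)+\sum_{Q\ni p}\Delta_Q .$$

Apply each check at $p$ to this identity, use the triangle inequality and condition 3, and sum over $p$. There are $k^2/m^2$ squares of side $m$. After division by $k^2$, estimates (6)–(8) give

$$\sqrt{dt}/128\le O\big(d\ln k+\sqrt{Adk}+A\ln^{3/2}t\big).$$

Relative to $\sqrt{dt}$, the three terms on the right are $O\big(\ln(t/d)/\sqrt{t/d}\big)$, $O(\sqrt{c_0})$ and $O(c_0)$, with absolute implied constants. This is a contradiction for small $c_0$ and large $K_0$. ∎

**Theorem 3.** *There are constants $c,K_1>0$ such that the following holds for all fixed integers $\kappa\ge17$ and $R\ge K_1\kappa$. It is NP-hard to find a $\big(0,\,c\sqrt{\kappa R}/\ln^{3/2}R\big)$-solution, even on instances with density at most $\kappa$, unit requirements, all storage capacities equal to $R$, and $\mathrm{OPT}=0$.*

*Proof.* Apply Lemma 2 with $t=R$ and $d=\lfloor\kappa/17\rfloor\ge\kappa/34$. Since $\kappa$ and $R$ are fixed, the checks can be found by exhaustive search. Storage use is an integer, so it suffices to prove hardness for $(0,A)$-solutions.

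Take a 3-CNF formula with three distinct variables per clause. Arrange $k\times k$ blocks in an array with one row per variable and one column per clause. Let $T_v$ be the union of the blocks in the row of $v$ and in the columns of its clauses. Each block lies in at most four sets $T_v$. Build the skeleton.

We add BSs called *monitors*. A monitor has a list of pairs $(n,s_i)$, where $n$ is a skeleton BS in its own cell, and an integer *limit*. Its storage is $t$, and its computation capacity is four times its limit. Each list entry $(n,s_i)$ creates four users of $s_i$, covered by $n$ and the monitor. The entry is *missing* if $n$ does not store $s_i$.

If the number of missing entries is within the limit, the monitor can store $s_1,\dots,s_t$ and serve their users. Conversely, zero cloud load and an overload of at most 3 force that number to be within the limit. The monitors are as follows.

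- For each $v$, each block of $T_v$, and each check $\chi$ at a cell $p$ of that block, there are two monitors of limit $q$. The first lists $(v_p,s_i)$ and $(\bar v_p,s_{i'})$ for every $(i,i')\in\chi$. The second has $v_p$ and $\bar v_p$ exchanged.
- For each clause, there is one monitor of limit $2t$ in the lower-left cell of one block of its column. It lists $(n,s_i)$ for all $i$ and for the three BSs $n$ of the clause's literals in that cell.

A cell contains at most $4(2+2d)+1\le17d\le\kappa$ BSs. The canonical placement of a satisfying assignment respects every limit, so a satisfiable formula gives $\mathrm{OPT}=0$.

Conversely, consider a solution with zero cloud load, storage at most $t+A$, and overloads at most 3. Lemma 1 gives conditions 1 and 2 of Lemma 2 for $z_v$ and $J_v$. The two monitors of a check $\chi$ at $p$ have at least

$$q\mp X_\chi(z_v(p))-Y_\chi(J_v(p))$$

missing entries, respectively. This gives condition 3.

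Thus, at the lower-left cell of each block of $T_v$, the vector $z_v$ has fewer than $t/4$ or more than $3t/4$ ones. For adjacent blocks these counts differ by at most $4Ak<t/2$, so the same alternative holds in every block of $T_v$. Set $v$ true exactly when the second alternative holds.

In a lower-left cell, the BS of a false literal then lacks more than $3t/4-2A$ of the services $s_i$. A violated clause would have more than $9t/4-6A$ missing entries. This exceeds the limit $2t$, because $8Ak<t$ and $k\ge16$. Hence the assignment satisfies the formula. ∎

Since $\mathrm{OPT}=0$, Theorem 3 remains true if the cloud load may be any finite multiple of OPT.

## IV. Approximation Algorithm

This section presents the Multiscale Rounding algorithm. Users with $\mathcal N_u=\emptyset$ go to the cloud in every solution, so we remove them. For each other user, the *anchor* $a(u)\in\mathbb Z^2$ is the coordinatewise minimum of $g(n)$ over $n\in\mathcal N_u$. By (5),

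$$g(n)\in a(u)+\{0,1\}^2\qquad\forall n\in\mathcal N_u.\tag{9}$$

A *box* of side $m$ is an integer translate of $\{0,\dots,m-1\}^2$.

A *piece* $\pi=(s,V)$ is a nonempty set $V$ of users who request the same service $s$. Its *span* is $\mathcal N(\pi)=\bigcup_{u\in V}\mathcal N_u$. It has *scale* $m$ if its anchors lie in a box of side $3m$.

A *plan* for $\pi$ is a binary choice of $x_{ns}$ for $n\in\mathcal N(\pi)$ and of $y_{nu}$ for $u\in V$ that satisfies (1) and (2). Let $P(\pi)$ be the convex hull of the plans. Restricting a plan to the coordinates of a sub-piece $\pi'$ gives a plan for $\pi'$. Hence restriction maps $P(\pi)$ into $P(\pi')$.

The algorithm starts from a relaxation $\mathrm{LP}_k$. It minimizes the cloud load over variables in $[0,1]$, subject to (1)–(4) and

$$(x,y)|_\pi\in P(\pi).\tag{10}$$

Constraint (10) is imposed for each service $s$ and each box of side $3k$, on the piece $\pi$ formed by the users of $s$ anchored in that box, if there are any.

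During rounding, the users are partitioned into pieces. Each piece carries a probability distribution over its plans, stored as an explicit list. A piece is *settled* if only one plan has positive probability, and *open* otherwise. Let $x^\pi_n$ be the probability that the plan of $\pi$ stores its service at $n$. Let $\bar y$ be the expected routing, and define the *charge* of BS $n$ as

$$\sigma_n=\sum_{\pi=(s,V):\ n\in\mathcal N(\pi)}r_sx^\pi_n .$$

The algorithm alternates two operations. *Settling* reduces the number of open pieces and changes no charge or expected load. *Cutting* splits pieces into smaller ones and raises charges only along the cuts.

**Algorithm 1: Multiscale Rounding**

1. Let $k$ be the power of two with $18/\varepsilon\le k<36/\varepsilon$. Find an optimal solution $(x^\dagger,y^\dagger)$ of $\mathrm{LP}_k$ (Lemma 3).
2. Form one piece from all users of each requested service. Cut these pieces to scale $k$ with weights $r_sx^\dagger_{ns}$ (Lemma 4). Give each resulting piece $\pi$ a distribution with mean $(x^\dagger,y^\dagger)|_\pi$.
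3. For $m=k,k/2,\dots,1$:
   - Settle at scale $m$ (Lemma 5).
   - If $m>1$, cut the open pieces to scale $m/2$ with weights $r_sx^\pi_n$. Each sub-piece inherits the restriction of its parent's distribution.
4. Store $s$ at $n$ if some plan of positive probability, in some piece of service $s$, does so.
5. Round $\bar y$ to an integral routing (Lemma 6).

We analyze the four subroutines and then combine them.

**Lemma 3.** *The value of $\mathrm{LP}_k$ is at most OPT. In time $2^{O(\kappa k)}|I|^{O(1)}$ one can find an optimal solution, and write its restriction to any given piece of scale $k$ as a convex combination of polynomially many plans.*

*Proof.* Every feasible solution satisfies (10), which proves the first claim.

Consider minimizing a linear function over the plans of a piece of scale $k$. Once the placement is fixed, each user takes its cheapest permitted destination. By (9), that cost depends only on the placement in two consecutive columns of cells. Each column contains at most $\kappa(3k+1)$ BSs of the span. Dynamic programming over the columns, with the placement in one column as the state, therefore optimizes over $P(\pi)$ in time $2^{O(\kappa k)}$ times a polynomial.

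For a 0/1 polytope, a linear optimization oracle yields both separation and the decomposition of a given point into affinely independent vertices, in oracle-polynomial time [23, Theorems 6.4.9 and 6.5.11]. There are at most $9k^2U$ constraints (10), so the ellipsoid method solves $\mathrm{LP}_k$ within the stated time. Every piece $\pi$ of scale $k$ is a sub-piece of one appearing in (10). The restriction to $\pi$ thus lies in $P(\pi)$ and can be decomposed. ∎

**Lemma 4 (cutting).** *Let $m\ge1$ be an integer. Suppose that pieces $\pi$ are given with weights $w_{\pi n}\in[0,1]$, taken to be zero for $n\notin\mathcal N(\pi)$, and let $W_n=\sum_\pi w_{\pi n}$. In time polynomial in $m$ and the input, each piece can be partitioned into sub-pieces of scale $m$ so that*

$$\sum_\pi w_{\pi n}(d_{\pi n}-1)\le\frac{18W_n}{m}+36\kappa m\qquad\forall n.$$

*Here $d_{\pi n}$ is the number of sub-pieces of $\pi$ whose span contains $n$.*

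*Proof.* For $p\in\mathbb Z^2$ and an integer $\rho\ge0$, let

$$Q(p,\rho)=mp+\{-\rho,\dots,m-1+\rho\}^2 .$$

We will choose a radius $\rho_{\pi p}\in\{0,\dots,m-1\}$ for each $\pi$ and $p$. Each user $u$ of $\pi$ is assigned to the lexicographically first $p$ with $a(u)\in Q(p,\rho_{\pi p})$. Such a $p$ exists because the boxes $Q(p,0)$ tile $\mathbb Z^2$. The users of $\pi$ assigned to one $p$ form a sub-piece of scale $m$.

By (9), all users covered by $n$ are anchored in $D_n=g(n)-\{0,1\}^2$. Let $Z_{\pi pn}=1$ if $Q(p,\rho_{\pi p})$ contains some but not all points of $D_n$, and let $Z_{\pi pn}=0$ otherwise. Once a box contains all of $D_n$, no later box receives a user of $\pi$ covered by $n$. Therefore

$$d_{\pi n}-1\le\sum_pZ_{\pi pn}.\tag{11}$$

The $\ell_\infty$-distance to $Q(p,0)$ varies by at most one on $D_n$. So at most one of the $m$ radii gives $Z_{\pi pn}=1$, and this can happen only if $g(n)\in Q(p,m)$. The box $Q(p,m)$ contains at most $9\kappa m^2$ BSs, and each BS lies in nine such boxes. If $Q(p,m)$ contains no BS, we set all radii at $p$ to zero.

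For each of the at most $9N$ other values of $p$, consider

$$\Phi_p=\sum_{n:\ g(n)\in Q(p,m)}\ \prod_\pi\frac{1+w_{\pi n}Z_{\pi pn}}{1+w_{\pi n}/m}.$$

Independent uniform radii give $\mathbb E\,\Phi_p\le9\kappa m^2$. The conditional expectations are sums of explicit rational products. Fixing the radii one piece at a time, as in [24], therefore achieves $\Phi_p\le9\kappa m^2$ deterministically.

Since $2^w\le1+w\le4^w$ for $w\in[0,1]$, every BS $n$ in $Q(p,m)$ then satisfies

$$\sum_\pi w_{\pi n}Z_{\pi pn}\le\frac{2W_n}{m}+\log_2(9\kappa m^2)\le\frac{2W_n}{m}+4\kappa m .$$

Summing over the nine relevant values of $p$ and using (11) proves the lemma. ∎

**Lemma 5 (settling).** *Suppose that all open pieces have scale $m$. In polynomial time their distributions can be changed so that every BS lies in the span of at most $580\kappa m^2$ open pieces. No support grows, and all charges, all loads of $\bar y$ in (4), and the cloud load of $\bar y$ stay the same.*

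*Proof.* Tile $\mathbb Z^2$ by a grid of boxes of side $3m$. Group the open pieces by the tile that contains the coordinatewise minimum of their anchors. By (9), the spans of one group lie in a *window*, the box of side $6m$ with the same lower-left corner as the tile. A window contains at most $36\kappa m^2$ BSs, and each BS lies in four windows.

Treat each group separately. Take the probabilities of the plans in the current supports as nonnegative variables, and impose these equations:

- for each piece, its probabilities sum to one;
- for each BS in the window, the group's contributions to its charge and its three loads keep their current values;
- the group's contribution to the cloud load keeps its current value.

The current distributions satisfy this system, so it has a basic feasible solution. If the group has $G$ pieces, that solution has at most $G+144\kappa m^2+1$ positive variables. Each piece needs at least one, and each open piece at least two. So at most $145\kappa m^2$ pieces of the group remain open. Multiplying by the four windows gives the bound. ∎

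The last subroutine is the standard iterated relaxation for assignments [14], [15], applied to three resources.

**Lemma 6 (routing).** *Let $x$ be an integral placement, and let $\bar y\ge0$ satisfy (1), (2) and (4). In polynomial time one can find an integral routing that satisfies (1) and (2), has cloud load at most that of $\bar y$, and exceeds each capacity in (4) by at most 3.*

*Proof.* Start with $y=\bar y$, and call every BS *guarded*. In each round, permanently fix the integral coordinates of $y$. Then replace $y$ by a vertex that minimizes the cloud load subject to (1), nonnegativity, the fixed values, and (4) for the guarded BSs. The previous $y$ is feasible for this program, so the cloud load never increases. Zeros stay fixed, so (2) is preserved.

Suppose that the new $y$ has $F>0$ fractional coordinates, involving $M$ users and $G$ guarded BSs. Since $y$ is a vertex, $F\le M+3G$. By (1), $F\ge2M$, so $G\ge1$. Also by (1),

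$$\sum_{(n,u):\ 0<y_{nu}<1}(1-y_{nu})=F-M\le3G .$$

One of these $G$ BSs therefore contributes at most 3 to the sum, and we stop guarding it. It currently satisfies (4), and only its fractional coordinates can change later. As $c^j_s\le1$, each of its loads grows by at most 3.

Each round ends with an integral routing or releases a BS, so there are at most $N+1$ rounds. ∎

We can now prove the main result.

**Theorem 4.** *There is an absolute constant $K$ with the following property. For every instance of density $\kappa$ and every $\varepsilon\in(0,1]$, Algorithm 1 deterministically returns an $(\varepsilon,K\kappa/\varepsilon)$-solution in time $2^{O(\kappa/\varepsilon)}|I|^{O(1)}$. That is, its output satisfies (1), (2) and, for all $n$ and $j$,*

$$\sum_uy_{\ell u}\le\mathrm{OPT},\qquad\sum_sr_sx_{ns}\le(1+\varepsilon)R_n+\frac{K\kappa}{\varepsilon},\qquad\sum_uc^j_{s_u}y_{nu}\le C^j_n+3 .$$

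*Proof.* All pieces have scale $k$ after step 2, and each iteration of step 3 except the last cuts the open pieces to the next scale. So Lemma 5 applies in every iteration.

*Cloud load, computation and bandwidth.* After step 2 we have $\bar y=y^\dagger$. Cutting leaves $\bar y$ unchanged, and settling preserves all its loads. At step 4, $\bar y$ therefore satisfies (1) and (4), and its cloud load is at most OPT by Lemma 3.

If $\bar y_{nu}>0$ for a BS $n$, then some plan of positive probability routes $u$ to $n$ and hence stores $s_u$ there. So (2) holds for the placement of step 4. Lemma 6 now gives the first and third bounds.

*Storage.* In step 2 we have $W_n\le R_n$ by (3). The charge after that step is $\sum_\pi w_{\pi n}d_{\pi n}$, summed over the original pieces. By Lemma 4,

$$\sigma_n\le(1+18/k)R_n+36\kappa k\le(1+\varepsilon)R_n+36\kappa k .$$

Settling does not change $\sigma_n$. After settling at scale $m>1$, the weights of the open pieces satisfy $W_n\le580\kappa m^2$ by Lemma 5. Cutting them raises $\sigma_n$ by exactly $\sum_\pi w_{\pi n}(d_{\pi n}-1)$. By Lemma 4, this is at most

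$$\frac{18\cdot580\kappa m^2}{m/2}+18\kappa m=O(\kappa m).$$

The scales halve, so these increases add up to $O(\kappa k)$.

In step 4, the settled pieces store at most $\sigma_n$ units at $n$. At most $580\kappa$ open pieces have $n$ in their span, and each adds at most one unit. Since $k<36/\varepsilon$, the total is at most $(1+\varepsilon)R_n+O(\kappa/\varepsilon)$.

*Running time.* Steps 1 and 2 take time $2^{O(\kappa k)}|I|^{O(1)}$ by Lemmas 3 and 4. Afterwards there are at most $U$ pieces, each with polynomially many plans, and $O(\log k)$ iterations. Each basic solution in Lemma 5 multiplies the common denominator of the probabilities by a determinant whose bit length is polynomial in $|I|$. Bit lengths therefore grow only additively. The remaining steps take time polynomial in $|I|$ and $k$. ∎

For example, let all BSs have storage capacity $R\ge\kappa$, and take $\varepsilon=\sqrt{\kappa/R}$. The algorithm then reaches the optimal cloud load with storage $R+O(\sqrt{\kappa R})$, in polynomial time for fixed $\kappa$ and $R$. In the range of Theorem 3, the spare storage that polynomial-time algorithms need is thus $\sqrt{\kappa R}$ up to a factor $O(\log^{3/2}R)$, unless P = NP.

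We have not optimized $K$, and the proof gives a value of order $10^6$. The storage bound is therefore an asymptotic improvement, effective when $R_n/\kappa$ is large. The other bounds hide no constants.

## V. Extension and Practical Cases

### A. Arbitrary density with valid routing probabilities

The algorithm of [1] routes user $u$ to a BS $n$ that stores $s_u$ with probability $p_{nu}=y^\dagger_{nu}/x^\dagger_{ns_u}$. We take $p_{nu}=0$ when $x^\dagger_{ns_u}=0$. When these probabilities sum to at most one, geometry is not needed.

**Proposition 1.** *Let $(x^\dagger,y^\dagger)$ have entries in $[0,1]$ and satisfy (1)–(4). Suppose that $\sum_{n\in\mathcal N_u}p_{nu}\le1$ for every $u$. Then one can find, in deterministic polynomial time, a solution with cloud load at most $\sum_uy^\dagger_{\ell u}$, storage at most $R_n+4$, and loads at most $C^j_n+3$.*

*Proof.* For each BS $n$ separately, maximize $\sum_up_{nu}x_{ns_u}$ over $x_{ns}\in[0,1]$, subject to (3) and $\sum_uc^j_{s_u}p_{nu}x_{ns_u}\le C^j_n$ for $j=1,2,3$. The values $x^\dagger_{ns}$ are feasible and attain $\sum_uy^\dagger_{nu}$. An optimal vertex has at most four fractional coordinates, so storing its whole support uses at most $R_n+4$ units.

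Put $\bar y_{nu}=p_{nu}x_{ns_u}$. By hypothesis these values sum to at most one for each user, and we send the remainder to the cloud. The cloud load of $\bar y$ is at most that of $y^\dagger$. Lemma 6 completes the proof. ∎

### B. Respecting the capacities exactly

An operator who cannot tolerate any overload can reserve a margin in advance. Suppose that $R_n\ge K\kappa/\varepsilon$ and $C^j_n\ge3$ for all $n$ and $j$. Run Algorithm 1 with the reduced capacities $(R_n-K\kappa/\varepsilon)/(1+\varepsilon)$ and $C^j_n-3$. By Theorem 4, the output is feasible for the true capacities, and its cloud load is at most the optimum of the reduced system.

## VI. Conclusion

For networks of density $\kappa$ in the plane, we reached the optimal cloud load of JSPRR in time $2^{O(\kappa/\varepsilon)}|I|^{O(1)}$. The solution uses storage $(1+\varepsilon)R_n+O(\kappa/\varepsilon)$ and three extra units of each other resource. Under the complexity assumptions of Section III, the exponent is optimal and the spare storage is nearly optimal. It remains open to close the $\log^{3/2}R$ gap, to prove the lower bounds for disk coverage, and to find constants small enough for deployment.

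## References

[1] K. Poularakis, J. Llorca, A. M. Tulino, I. Taylor, L. Tassiulas, "Joint service placement and request routing in multi-cell mobile edge computing networks," *IEEE INFOCOM*, 2019. arXiv:1901.08946.

[2] K. Poularakis, J. Llorca, A. M. Tulino, I. Taylor, L. Tassiulas, "Service placement and request routing in MEC networks with storage, computation, and communication constraints," *IEEE/ACM Trans. Networking*, 2020.

[3] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Information Theory*, 2013.

[4] T. He, H. Khamfroush, S. Wang, T. La Porta, S. Stein, "It's hard to share: Joint service placement and request scheduling in edge clouds with sharable and non-sharable resources," *IEEE ICDCS*, 2018.

[5] V. Farhadi et al., "Service placement and request scheduling for data-intensive applications in edge clouds," *IEEE/ACM Trans. Networking*, 2021.

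[6] S. Pasteris, S. Wang, M. Herbster, T. He, "Service placement with provable guarantees in heterogeneous edge computing systems," *IEEE INFOCOM*, 2019. arXiv:1906.07055.

[7] L. Fleischer, M. X. Goemans, V. S. Mirrokni, M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, 2011.

[8] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, 1994.

[9] D. S. Hochbaum, W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[10] N. Linial, M. Saks, "Low diameter graph decompositions," *Combinatorica*, 1993.

[11] A. Magen, M. Moharrami, "Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy," *APPROX*, 2009.

[12] J.-P. Aubin, I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, 1976.

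[13] M. Udell, S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, 2016.

[14] J. K. Lenstra, D. B. Shmoys, É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Programming*, 1990.

[15] L. C. Lau, R. Ravi, M. Singh, *Iterative Methods in Combinatorial Optimization*, Cambridge University Press, 2011.

[16] N. Karmarkar, R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," *IEEE FOCS*, 1982.

[17] M. Bellare, S. Goldwasser, C. Lund, A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," *ACM STOC*, 1993.

[18] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," *ECCC*, 2016.

[19] P. Manurangsi, P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *ICALP*, 2017.

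[20] C. H. Papadimitriou, M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[21] D. Marx, "On the optimality of planar and geometric approximation schemes," *IEEE FOCS*, 2007.

[22] M. Charikar, A. Newman, A. Nikolov, "Tight hardness results for minimizing discrepancy," *ACM-SIAM SODA*, 2011.

[23] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[24] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, 1988.
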